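# Noise-shaped storage for sequential sub-sampling: root-exponential accuracy of feature means in massive data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential sub-sampling reads consecutive records from a file that has been shuffled once. Its error decreases as the inverse square root of the number of records read. We show that a different storage order makes the decrease root-exponential. Consider any $N$ records and any finite set of features whose standardised vectors have squared length at most $\Lambda$. We construct one order such that, for every $\varepsilon\le 1/N$, every window of $n\ge C\Lambda(\log N)^4\log^2(1/\varepsilon)$ consecutive records reproduces all feature means to within $\varepsilon$ standard deviations. Windows are averaged with spline weights that depend neither on the data nor on the starting point. For Gaussian data and $n\le N^{2/3}$, this length is optimal up to powers of $\log N$, over all orders and all non-negative weights common to the windows. As an application, we consider independent, identically distributed records with a fixed number of categorical and bounded continuous fields, and a density bounded away from zero. One order then serves every analytic likelihood whose maximum has quadratic growth, including logistic regression. Any single window of polylogarithmic length gives an estimator within $o_p(N^{-a})$ of the whole sample estimator, for every $a>0$.

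**KEYWORDS**

massive data, noise shaping, sequential addressing, Steinitz lemma, sub-sampling

## 1 | INTRODUCTION

A company that monitors customer churn may fit many models to a transaction file that is too large for memory. On a single computer, the usual remedy is sub-sampling. The basic question is how many records must be read before the result is as good as that from all $N$ records.

Optimal sampling probabilities improve the constant in the $n^{-1/2}$ error of a sub-sample of size $n$ (Wang et al., 2018). A one-step correction reduces the additional error to order $1/n$ (Su & Wang, 2024). Both require a pass through the whole file for each model. Sequential addressing sub-sampling avoids such passes (Pan et al., 2021). The file is shuffled once, and each sub-sample is a window of $n$ consecutive records. Wang et al. (2022) combine $K$ windows into the sequential one-step (SOS) estimator, for which they give the asymptotic variance $\{1/(nK)+1/N\}\Sigma$. Full efficiency therefore requires $nK\gg N$. They close by asking for methods with fewer rounds, and they suggest unequal weights.

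Since this framework already pays for one rearrangement of the file, we ask what the best rearrangement can achieve. The known orders that work for all windows come from the Steinitz lemma (Grinberg & Sevast'yanov, 1980) and related balancing methods, which are also used for stochastic gradient descent (Lu et al., 2022). Following Dutta et al. (2026), the optimal Euclidean bound was obtained by OpenAI (2026). It gives window errors of order $1/n$. Thinning gives the same order, up to logarithms, for finitely many features and one sub-sample (Carrell et al., 2025; Ercan, 2026). Equal weights cannot do better in general, because an average of $n$ binary responses is a multiple of $1/n$.

Exact feature means can be obtained by calibration (Deville & Särndal, 1992) or recombination (Hayakawa et al., 2022). These methods fit the weights to each sub-sample, so the weights or the whole sample totals must be stored. In the problem studied here, nothing is stored except the records. Each record appears once, and one fixed weight vector has to work for all the overlapping windows.

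We determine the attainable accuracy up to logarithmic factors in the exponent. There are three results.

1. For arbitrary data and features with leverage $\Lambda$, one order gives error at most $\exp\{-c\sqrt{n/\Lambda}/\log^2N\}$ in every window of every length $n\ge C\Lambda\log^6N$ (Theorem 1).
2. For $D$-dimensional Gaussian data and $\max(D,16\log N)\le n\le N^{2/3}$, every order and every common non-negative weight vector leave an error above $\frac12\exp\{-8\sqrt{n\log N/D}\}$ in most windows (Theorem 2).
3. For independent, identically distributed records with bounded fields and a density bounded below, one order makes a single window of polylogarithmic length as efficient as the whole sample in all regular analytic models (Theorem 3).

The idea of feeding rounding errors through a filter that removes their low frequencies comes from sigma-delta quantisation (Daubechies & DeVore, 2003; Güntürk, 2003). Smooth windows are used in a similar way for quasi-periodic sequences (Das & Yorke, 2018). A quantiser, however, may use each symbol as often as it likes, whereas we must use each given vector exactly once. We deal with this through a fixed network of possible swaps. The swaps are biased linearly, as in the self-balancing walk of Alweiss et al. (2021).

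Section 2 constructs the order and gives the upper and lower bounds. Section 3 treats likelihood estimation, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 | NOISE-SHAPED STORAGE FOR SUB-SAMPLING

### 2.1 | Basic notations

Let $Z_1,\dots,Z_N$ be arbitrary records. Let $V$ be a finite-dimensional space of functions of a record. We assume that $V$ contains the constants and some function that is not constant on the data. Write $\bar f$ and $\mathrm{sd}(f)$ for the whole sample mean and standard deviation of $f$, with divisor $N$.

Centring and whitening give vectors $x_i\in\mathbb R^D$ with

$$\sum_{i=1}^N x_i=0,\qquad \sum_{i=1}^N x_ix_i^\top=NI_D,$$

such that each $f\in V$ satisfies $f(Z_i)-\bar f=v^\top x_i$ for some $v$ with $\|v\|=\mathrm{sd}(f)$. The *leverage* is $\Lambda=\max_i\|x_i\|^2$. It satisfies $D\le\Lambda\le N$, and $(1+\Lambda)/N$ is the largest diagonal entry of the hat matrix.

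An order is a permutation $\pi$ that stores $Z_{\pi(t)}$ at position $t$. For weights $w_0,\dots,w_{n-1}$ with sum one and a starting point $1\le m\le N-n+1$, define

$$\hat f_m=\sum_{t=0}^{n-1}w_tf(Z_{\pi(m+t)}),\qquad \Delta_m=\Big\|\sum_{t=0}^{n-1}w_tx_{\pi(m+t)}\Big\|.$$

Then $|\hat f_m-\bar f|\le\Delta_m\,\mathrm{sd}(f)$ for all $f\in V$. Under a uniform shuffle,

$$E\Delta_m^2=\frac{D(N\sum_tw_t^2-1)}{N-1}\ge D\Big(\frac1n-\frac1N\Big),$$

so fixed weights alone bring no improvement.

The *spline weights of order $k$* are the probabilities of the values $0,\dots,n-1$ for a sum of $k$ independent uniform variables on $\{0,\dots,b-1\}$, where $b=\lfloor n/k\rfloor$.

### 2.2 | The storage order

For a large absolute constant $C_0$, put

$$q=\lceil\log_2N\rceil,\qquad M=\lceil C_0\Lambda q^2\rceil,\qquad L=2M(q+2),\qquad J=\lfloor N/L\rfloor,$$

and assume $N\ge5L$. Cut the positions into $J$ consecutive *pages* of length $L$, adding the remainder to the last page.

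A *link* between pages $j<j'$ consists of $2M$ pairs of positions $p=(t,t')$, with $t$ on page $j$ and $t'$ on page $j'$. It is divided into two *channels* of $M$ pairs. We use two kinds of link.

- **Short links.** For $1\le j<J$, link $j$ joins pages $j$ and $j+1$.
- **Long links.** Let $G$ be the largest power of two not exceeding $J$, and let $j_a=\lfloor aJ/G\rfloor$ for $0\le a\le G$. For $1\le a<G$, let $r_a$ be the largest power of two dividing $a$. For $1\le i\le r_a$, link $(a,i)$ joins pages $j_{a-i+1}$ and $j_{a+i}$.

A page meets at most one long link for each value of $r_a$, and hence at most $q+2$ links. We can therefore fix all pairs in advance so that they are disjoint.

**Step 1: Shuffle.** Shuffle the records uniformly, and let $u_t$ be the feature vector at position $t$. For $p=(t,t')$, put $\eta_p=(u_t-u_{t'})/2$. The pair will be kept if a sign $\sigma_p$ is $1$, and swapped if it is $-1$. Its positions then hold $(u_t+u_{t'})/2\pm\sigma_p\eta_p$.

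Let $S_j^0$ be the sum over the first $j$ pages when both members of each pair are replaced by their midpoint. Thus $S_0^0=S_J^0=0$.

The signs of a link are chosen by *steering* it to a target $\tau\in\mathbb R^D$. Each target below is a sum $\sum_tc_tu_t$ plus a linear combination of earlier errors. The scalars $c_t$ are non-random and take a common value on the positions of the link. Let $\alpha$ be this value minus $N^{-1}\sum_tc_t$, and let $T_1,T_2$ be the sums of $u_t$ over the two channels. The channels receive the targets

$$\tau^{(1)}=\tfrac12\{\tau-\alpha(T_1-T_2)\},\qquad \tau^{(2)}=\tfrac12\{\tau+\alpha(T_1-T_2)\}.\tag{1}$$

In a channel with target $\tau'$, compute

$$H=\sum_p\eta_p\eta_p^\top,\qquad \mu_p=\eta_p^\top H^{-1}\tau'.$$

Truncate $\mu_p$ to $[-1,1]$, and set it to zero if $H$ is singular. Draw independent signs with means $\mu_p$. The *rounding error* of the link is $\xi=\sum_p(\sigma_p-\mu_p)\eta_p$, summed over both channels. If neither truncation nor singularity occurs, then

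$$\sum_p\sigma_p\eta_p=\tau+\xi.\tag{2}$$

**Step 2: Remove the drift.** Put $\lambda_a=S^0_{j_a}-(S^0_{j_{a-r_a}}+S^0_{j_{a+r_a}})/2$ and $\xi_{a,r_a+1}=0$. For each $a$, and for $i=r_a,\dots,1$, steer link $(a,i)$ to

$$\tau_{a,i}=-\lambda_a/r_a-\xi_{a,i+1},\tag{3}$$

and call its rounding error $\xi_{a,i}$. For $j_\kappa\le j<j_{\kappa+1}$, define

$$S_j^1=S_j^0-S_{j_\kappa}^0+\sum_{a:\,|\kappa-a|<r_a}\xi_{a,|\kappa-a|+1}.\tag{4}$$

**Step 3: Shape the noise.** Let $\delta_i=1/(16qi)$ and $A(\zeta)=L^{-1}\sum_{\theta=0}^{L-1}\zeta^\theta$. For $0\le\theta<L$, define

$$h(z)=\prod_{i=1}^N\frac{1-z}{1-(1-\delta_i)z},\qquad R_\theta(s)=\frac1s\Big\{1-\frac{\zeta^\theta}{A(\zeta)}\Big\}\ \text{ with }\ \zeta=(1-s)^{1/L},$$

$$g_\theta(z)=\{1-h(z)\}\,R_\theta\big((1-z)\{1-h(z)\}\big).$$

The root is the principal one. Denote the Taylor coefficients of $h$ and $g_\theta$ by $h_l$ and $g_{\theta,l}$. For $j=1,\dots,J-1$, steer short link $j$ to

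$$\tau_j=-S_j^1+\sum_{l<j}\Big(h_{j-l}\,\xi_l+\sum_{\theta=0}^{L-1}g_{\theta,j-l}\,e_{l,\theta}\Big),\tag{5}$$

and call its rounding error $\xi_j$. The contents of page $j$ are now final. Shuffle this page uniformly, and let $e_{j,\theta}$ be its feature vector at offset $\theta$ minus the page mean.

> **Algorithm 1. Noise-shaped storage**
>
> 1. Standardise the features, fix the links and shuffle the file.
> 2. For each $a$, steer the links $(a,r_a),\dots,(a,1)$ to the targets (3).
> 3. For $j=1,\dots,J-1$, steer link $j$ to the target (5), and then shuffle page $j$.

**Remark.** Step 2 removes the random-walk drift of the partial sums. Its links are nested, so that each one cancels the rounding error of the one outside it. Step 3 moves the remaining error to high frequencies, where spline weights suppress it. The split (1) is a form of cross-fitting, in which each channel corrects for the records of the other. It allows the page length to be linear in $\Lambda$. The algorithm uses polynomially many arithmetic operations, and it does not use $n$ or the desired accuracy.

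### 2.3 | Theoretical properties of the order

The first theorem makes no distributional assumption. Probability refers only to the algorithm.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. If $N\ge C_1\Lambda\log^3N$, then with probability at least $1-1/N$ the order produced by Algorithm 1 satisfies*

$$\max_{1\le m\le N-n+1}\Delta_m\le\varepsilon$$

*simultaneously for all $0<\varepsilon\le1/N$ and all $n$ with*

$$C_1\Lambda(\log N)^4\log^2(1/\varepsilon)\le n\le N.\tag{6}$$

*Here $\Delta_m$ uses the spline weights of order $k=\lceil3\log_2(1/\varepsilon)\rceil$.*

Appendix B.1 gives the proof. Ignoring powers of $\log N$, the window lengths that give accuracy $\varepsilon$ compare as follows.

| Order | Weights | Window length |
|---|---|---|
| Uniform shuffle (in mean square) | Equal | $\min(N,D/\varepsilon^2)$ |
| Euclidean Steinitz order | Equal | $\sqrt{D\Lambda}/\varepsilon$ |
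| Algorithm 1 | Spline | $\Lambda\log^2(1/\varepsilon)$ |

The leverage cannot be replaced by the dimension. Suppose that the only feature indicates a category of frequency $\rho\le1/2$. Then $D=1$ and $\Lambda=(1-\rho)/\rho$. In any order, at most $n\rho N$ windows meet the category, and all others have $\Delta_m=\Lambda^{-1/2}$. Thus $n$ must be at least of order $\Lambda$.

The square of $\log(1/\varepsilon)$ is also necessary, even for Gaussian data.

**Theorem 2.** *Let $X_1,\dots,X_N$ be independent $N(0,I_D)$ vectors with sample mean $\bar X$. Suppose that $N$ exceeds an absolute constant and $\max(D,16\log N)\le n\le N^{2/3}$. With probability at least $1-2/N$, the following holds for every order $\pi$ and every probability vector $(w_0,\dots,w_{n-1})$, both of which may depend on the data. More than half of the starting points $m$ satisfy*

$$\Big\|\sum_{t=0}^{n-1}w_tX_{\pi(m+t)}-\bar X\Big\|>\frac12\exp\Big(-8\sqrt{\frac{n\log N}{D}}\Big).$$

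Appendix B.2 gives the proof. To compare the two theorems, let $V$ be the affine functions. By standard Gaussian concentration, with probability tending to one the sample covariance has eigenvalues in $[1/2,2]$ and $\Lambda=O(D+\log N)$. In the range of Theorem 2, accuracy $\varepsilon\le1/N$ therefore requires

$$n\ge cD\log^2(1/\varepsilon)/\log N.$$

This matches (6) up to a power of $\log N$, jointly in $D$ and $\varepsilon$.

## 3 | APPLICATION TO CHURN MODELS AND OTHER LIKELIHOODS

We now arrange the file before any model is chosen. Write $Z=(U,X)$, where $U$ collects the categorical fields, including the churn indicator, and $X$ collects $d\ge1$ continuous fields. For a log-likelihood $\ell(Z;\beta)$ with $\beta\in\Theta$, put

$$\bar\ell(\beta)=\frac1N\sum_{i=1}^N\ell(Z_i;\beta),\qquad \ell_m(\beta)=\sum_{t=0}^{n-1}w_t\,\ell(Z_{\pi(m+t)};\beta).$$

Let $\hat\beta$ and $\hat\beta_m$ be their maximisers. We use three conditions.

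(C1) The records are independent with a common fixed law. The variable $U$ takes finitely many values, and $X\in[-1,1]^d$. For some $c_0>0$, we have $P(U=u,X\in B)\ge c_0\,\mathrm{vol}(B)$ for every value $u$ and every Borel set $B\subset[-1,1]^d$.

(C2) The set $\Theta$ is compact, and $\ell$ is continuous in $\beta$. The functions $\ell((u,\cdot);\beta)$ extend holomorphically to a common complex neighbourhood of $[-1,1]^d$, on which they are uniformly bounded.

(C3) For some $c_1>0$, with probability tending to one, $\bar\ell(\hat\beta)-\bar\ell(\beta)\ge c_1\|\beta-\hat\beta\|^2$ for all $\beta\in\Theta$.

Condition (C1) concerns the data only. It replaces the Gaussian design of Wang et al. (2022) by a bounded one. Conditions (C2) and (C3) hold for logistic regression on a compact convex $\Theta$, with any linearly independent covariates that are polynomials in $X$ and in category indicators. Indeed, $\log(1+\exp s)$ is holomorphic for $|\mathrm{Im}\,s|<\pi$, and $\bar\ell$ is strongly concave with probability tending to one. The model need not be correctly specified.

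Let $\nu=\lceil\log N\log\log N\rceil$. Take $V$ to be the functions that, for each value of $U$, are polynomials of degree at most $\nu$ in each coordinate of $X$.

**Theorem 3.** *Assume (C1), and arrange the file by Algorithm 1 with this $V$. Let $(\log N)^{2d+7}\le n\le N$, and use the spline weights of order $k=\lceil3\log_2N\cdot\log\log N\rceil$.*

*(1) There are events with probability tending to one, not depending on the model, on which every model satisfying (C2) has*

$$\max_m\sup_{\beta\in\Theta}|\ell_m(\beta)-\bar\ell(\beta)|=O(N^{-a})\quad\text{for every }a>0.$$

*The implied constant depends on the model and on $a$.*

*(2) If the model also satisfies (C3), then $\max_m\|\hat\beta_m-\hat\beta\|=o_p(N^{-a})$ for every $a>0$.*

Appendix B.3 gives the proof. In particular, if $\sqrt N(\hat\beta-\beta_0)\to_dN(0,\Sigma)$, then $\sqrt N(\hat\beta_m-\beta_0)$ has the same limit for any choice of $m$. With one round, the SOS estimator is the maximum likelihood estimator of its first window. Under these conditions, reordering and spline weights thus remove its variance term $1/(nK)$ already at $K=1$, with one addressing operation.

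Part (1) also applies to the Hessian and to products of scores whenever they satisfy (C2), as they do in logistic regression. Standard errors can then be computed from the same window.

## 4 | CONCLUDING REMARKS

We have treated the storage order as part of the design of a sequential sub-sampling method. For finitely many features, one order makes the error of all sufficiently long windows root-exponentially small in $n/\Lambda$, up to logarithms. The Gaussian lower bound shows that this form of decay cannot be improved in general.

The results have limitations. The constants and logarithmic powers are large, and we make no claim about performance at moderate sample sizes. The length in Theorem 3 grows quickly with $d$, and that theorem does not cover unbounded covariates. Like a shuffle, the arrangement needs access to the whole file, and it costs more arithmetic. It remains open to close the logarithmic gap between Theorems 1 and 2, and to maintain the order as new records arrive.

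## REFERENCES

Alweiss, R., Liu, Y.P. & Sawhney, M. (2021) Discrepancy minimization via a self-balancing walk. *Proceedings of the ACM Symposium on Theory of Computing*, 14–20.

Carrell, A.M., Gong, A., Shetty, A., Dwivedi, R. & Mackey, L. (2025) Low-rank thinning. arXiv:2502.12063.

Das, S. & Yorke, J.A. (2018) Super convergence of ergodic averages for quasiperiodic orbits. *Nonlinearity*, 31, 491–501.

Daubechies, I. & DeVore, R. (2003) Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158, 679–710.

Deville, J.-C. & Särndal, C.-E. (1992) Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 376–382.

Dutta, K., Jha, A.V. & Jiang, H. (2026) Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355.

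Ercan, E. (2026) Vector balancing in convex order. arXiv:2609.38228.

Grinberg, V.S. & Sevast'yanov, S.V. (1980) Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 125–126.

Güntürk, C.S. (2003) One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, 56, 1608–1630.

Hayakawa, S., Oberhauser, H. & Lyons, T. (2022) Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems*, 35.

Joag-Dev, K. & Proschan, F. (1983) Negative association of random variables with applications. *Annals of Statistics*, 11, 286–295.

Lu, Y., Guo, W. & De Sa, C. (2022) GraB: finding provably better data permutations than random reshuffling. arXiv:2205.10733.

OpenAI (2026) The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math.

Pan, R., Zhu, Y., Guo, B., Zhu, X. & Wang, H. (2021) A sequential addressing subsampling method for massive data analysis under memory constraint. arXiv:2110.00936.

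Su, M. & Wang, R. (2024) Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

Tropp, J.A. (2011) Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 262–270.

Wang, F., Huang, D., Gao, T., Wu, S. & Wang, H. (2022) Sequential one-step estimator by sub-sampling for customer churn analysis with massive data sets. *Journal of the Royal Statistical Society: Series C*. doi:10.1111/rssc.12597.

Wang, H., Zhu, R. & Ma, P. (2018) Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113, 829–844.

## APPENDIX A. USEFUL LEMMAS

Below, $c$ and $C$ denote positive absolute constants that do not depend on $C_0$. We choose $C_0$ first and $C_1$ afterwards. The hypothesis of Theorem 1 then ensures that $N$ is large and $N\ge5L\ge30M$.

**Lemma 1.** *Let $(y_i)$ be a uniformly random arrangement of fixed real numbers with $|y_i|\le B$, mean $\bar y$ and mean square at most $s^2$. For fixed $\gamma=(\gamma_i)$, put $Y=\sum_i\gamma_i(y_i-\bar y)$. Then*

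*(i) $E\exp(\lambda Y)\le\exp(\lambda^2B^2\|\gamma\|_2^2)$ for all real $\lambda$;*

*(ii) $E\exp(\lambda Y)\le\exp(2\lambda^2s^2\|\gamma\|_2^2)$ if $4|\lambda|B\|\gamma\|_\infty\le1$.*

*Proof.* A random arrangement is negatively associated (Joag-Dev & Proschan, 1983). In particular, $E\prod_if_i(y_i)\le\prod_iEf_i(y_i)$ for non-negative functions that are all increasing or all decreasing. Separate the positive and negative $\gamma_i$ by the Cauchy–Schwarz inequality. This gives

$$E\exp(\lambda Y)\le\prod_i\big[E\exp\{2\lambda\gamma_i(y_i-\bar y)\}\big]^{1/2}.$$

Hoeffding's lemma yields (i). The bound $\exp x\le1+x+x^2$ for $|x|\le1$ yields (ii). ∎

**Lemma 2.** *Let $\mathcal E$ be the event that, after Step 1,*

- *each page $j<J$ has $\sum_tu_tu_t^\top\preceq3LI$;*
- *each channel has $\sum_tu_tu_t^\top\preceq6MI$ and $H\succeq MI/4$.*

*Then $P(\mathcal E)\ge1-N^{-2}$.*

*Proof.* Let $A_1,\dots,A_s$ be adapted positive semidefinite matrices of size $D'$, with $\|A_i\|\le B$ and conditional means $E_{i-1}A_i\preceq2I$. The centred increments have norm at most $B$ and total conditional variance at most $2BsI$. The matrix Freedman inequality (Tropp, 2011, Theorem 1.2) therefore gives

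$$P\Big\{\Big\|\sum_{i=1}^s(A_i-E_{i-1}A_i)\Big\|>\frac s{10}\Big\}\le2D'\exp(-cs/B).\tag{A1}$$

Put $\tilde u_t=(1,u_t^\top)^\top$. Then $\|\tilde u_t\|^2\le2\Lambda$ and $\sum_{t=1}^N\tilde u_t\tilde u_t^\top=NI$. Reveal the $s\le N/2$ positions of a page or channel one at a time. Each conditional mean of $\tilde u_t\tilde u_t^\top$ is at most $2I$. Outside the event in (A1), their sum is thus at most $3sI$. This proves the upper bounds.

For the lower bound, reveal a channel one pair at a time. If $\mathcal R$ is the set of unrevealed records and $\bar x_{\mathcal R}$ is its mean, then

$$E_{p-1}\eta_p\eta_p^\top=\frac1{2(|\mathcal R|-1)}\sum_{i\in\mathcal R}(x_i-\bar x_{\mathcal R})(x_i-\bar x_{\mathcal R})^\top\preceq2I.$$

When the upper bound for $\tilde u_t$ holds on this channel,

$$\sum_{i\in\mathcal R}(v^\top x_i-y)^2\ge(N-6M)\|v\|^2\quad\text{for all }v\in\mathbb R^D,\ y\in\mathbb R.$$

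Each conditional mean is then at least $(N-6M)I/(2N)\succeq0.4I$. As $\|\eta_p\|^2\le\Lambda$, a second use of (A1) gives $H\succeq0.3MI$. The total failure probability is at most $CN^2\exp(-cM/\Lambda)\le N^{-2}$. ∎

**Lemma 3.** *The functions $h$ and $g_\theta$ are analytic near the closed unit disc, on which $|h|\le2$ and $|g_\theta|\le30$. Their coefficients are real and satisfy*

$$h_0=1,\qquad g_{\theta,0}=0,\qquad\sum_lh_l^2\le4,\qquad\sum_l\max_\theta g_{\theta,l}^2\le60^2.$$

*If $k\le N$, $|z|\le1$ and $|1-z|\le\delta_k/2$, then*

$$|h(z)|\le2^{1-k},\qquad|g_\theta(z)-R_\theta(1-z)|\le60\cdot2^{-k}.$$

*Proof.* Let $\omega_i$ be the $i$th factor of $h$. It maps the unit disc onto the disc with diameter $[0,2/(2-\delta_i)]$, so $|\omega_i|\le\exp\delta_i$ there. Since $\sum_i\delta_i\le1/8$, every product of distinct factors has modulus at most $2$.

The identity $(1-z)(1-\omega_i)=\delta_iz\omega_i$ and telescoping give

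$$\psi(z):=(1-z)\{1-h(z)\}=z\sum_i\delta_i\prod_{i'\le i}\omega_{i'}(z),\qquad|\psi(z)|\le\tfrac14.$$

For $|s|\le1/2$ we have $|\log(1-s)|\le\log2$. Hence $|\zeta^\theta-1|\le2^{\theta/L}-1$, and

$$|A(\zeta)-1|\le\int_0^1(2^y-1)\,dy<\tfrac12.$$

The singularity of $R_\theta$ at zero is removable. By the maximum principle, $|R_\theta(s)|\le10$ for $|s|\le1/2$. Its $a$th Taylor coefficient is therefore at most $10\cdot2^a$ in modulus, and $|R_\theta'(s)|\le80$ for $|s|\le1/4$.

It follows that $g_\theta=(1-h)R_\theta(\psi)$ is analytic near the closed disc and bounded by $30$ on it. Both $h$ and $g_\theta$ are real on $[-1,1]$, and $h(0)=1$ gives $g_\theta(0)=0$. Parseval's identity gives $\sum_lh_l^2\le4$. Expanding $R_\theta$ and using also Minkowski's inequality, we obtain

$$\Big(\sum_l\max_\theta g_{\theta,l}^2\Big)^{1/2}\le\sum_{a\ge0}10\cdot2^a\sup_{|z|=1}|(1-h)\psi^a|\le60.$$

Finally, suppose that $|1-z|\le\delta_k/2$. For $i\le k$ we have $|\omega_i|\le|1-z|/\delta_i\le1/2$, so $|h|\le2^{1-k}$. Moreover,

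$$|g_\theta(z)-R_\theta(1-z)|\le10|h|+80|1-z||h|\le30|h|.\qquad∎$$

**Lemma 4.** *Fix a channel with target $\tau'$. Let $v\in\mathbb R^D$ be a function of the records placed in this channel by Step 1. Then*

$$P\big(\mathcal E\text{ holds and }|v^\top\tau'|>C\|v\|\sqrt{L\log N}\big)\le N^{-3}.$$

*Proof.* By scaling, assume $\|v\|=1$. By symmetry, consider the first channel of a link. We treat the two parts of its target separately.

*Step 1: the part that is linear in the shuffle.* Before the split (1), this part is $-\lambda_a/r_a$ or $-(S_j^0-S^0_{j_\kappa})$. Note that $j_{a+1}-j_a\in\{1,2\}$. In terms of the midpoints, the first expression has coefficients $\pm1/(2r_a)$ on at most $4r_a$ pages. The second has coefficient $-1$ on at most one page.

Passing from midpoints to the $u_t$ averages the coefficients within each pair. As the original coefficients are constant on pages, the resulting $c_t$ are constant on each link. They satisfy $|c_t|\le1$ and $\sum_t|c_t|\le3L$.

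Let $\bar c=N^{-1}\sum_tc_t$, and let $\chi_1,\chi_2$ be the indicators of the two channels. Since $\sum_tu_t=0$, the corresponding part of $\tau'$ is $\sum_t\gamma_tu_t$, where

$$\gamma_t=\tfrac12\{c_t-\bar c-\alpha\chi_1(t)+\alpha\chi_2(t)\}.$$

These coefficients sum to zero and vanish on the first channel. As $|\alpha|\le2$, they satisfy $\|\gamma\|_\infty\le2$, $\|\gamma\|_1\le4L$ and hence $\|\gamma\|_2^2\le8L$.

Condition on the records in the first channel, which fixes $v$. The remaining values $v^\top u_t$ are uniformly arranged. They are bounded by $\sqrt\Lambda$ and have mean square at most $2$. Because $L\ge64\Lambda\log N$, Lemma 1(ii) applies with $\lambda=\pm\sqrt{\log N/L}$. By Markov's inequality,

$$\Big|\sum_t\gamma_tv^\top u_t\Big|\le C\sqrt{L\log N}$$

except with probability $N^{-4}$.

*Step 2: the earlier errors.* Now condition on an entire initial shuffle in $\mathcal E$. The rounding errors and the within-page residuals are martingale differences in the order in which they are generated. This is true whether or not truncation occurs.

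Say that a variable has variance proxy $s^2$ if its conditional moment generating function is at most $\exp(\lambda^2s^2/2)$. By Hoeffding's lemma, each $v^\top\xi$ has variance proxy $\sum_p(v^\top\eta_p)^2\le6M$.

The final contents $x^{(1)},\dots,x^{(L)}$ of a page $l<J$ come from that page or from its links. Therefore

$$\sum_i(v^\top x^{(i)})^2\le3L+12M(q+2)=9L.$$

Let $\theta(i)$ be the random offset given to $x^{(i)}$. For any fixed numbers $b_\theta$ with mean $\bar b$,

$$\sum_\theta b_\theta\,v^\top e_{l,\theta}=\sum_i(v^\top x^{(i)})(b_{\theta(i)}-\bar b).$$

By Lemma 1(i), this has variance proxy $18L\max_\theta b_\theta^2$.

The target (3) contains at most one rounding error. The target (5) contains at most $q$ distinct errors from (4), together with the filtered errors. By Lemma 3, the variance proxies add up to at most

$$6M(q+4)+18\cdot60^2L\le CL.$$

Thus this part is also at most $C\sqrt{L\log N}$ except with probability $N^{-4}$. Combining the two steps proves the lemma. ∎

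## APPENDIX B. PROOF OF THE THEOREMS

### B.1 Proof of Theorem 1

We show that all links can be steered, compute the partial sums, and then bound the windows by Fourier analysis.

*Step 1: no truncation occurs.* For each pair, apply Lemma 4 with $v=H^{-1}\eta_p$, taking $v=0$ if $H$ is singular. On $\mathcal E$ we have $\|v\|\le4\sqrt\Lambda/M$. Since $L\le6Mq$, with probability at least $1-2N^{-2}$ the event $\mathcal E$ holds and all pairs satisfy

$$|\eta_p^\top H^{-1}\tau'|\le\frac{C\sqrt{\Lambda L\log N}}M\le C\sqrt{\frac{\Lambda q^2}M}\le\frac C{\sqrt{C_0}}\le1.$$

On this event, (2) holds for every link. The rest of the proof is deterministic, so it covers all $n$, $\varepsilon$ and $m$ at once.

*Step 2: partial sums.* For $0\le j<J$, let $S_j$ be the sum of the feature vectors on the first $j$ pages of the final file. It equals $S_j^0$ plus the quantities (2) for the links that cross the boundary after page $j$.

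Let $j_\kappa\le j<j_{\kappa+1}$. Link $(a,i)$ crosses this boundary exactly when $i>|\kappa-a|$. If $|\kappa-a|<r_a$, the errors in (3) telescope, and these links contribute

$$-\lambda_a\Big(1-\frac{|\kappa-a|}{r_a}\Big)+\xi_{a,|\kappa-a|+1}.$$

Otherwise they contribute nothing.

The function $\kappa\mapsto S^0_{j_\kappa}$ vanishes at $0$ and $G$. Linear interpolation on successively finer dyadic grids gives its Faber–Schauder expansion,

$$S^0_{j_\kappa}=\sum_{a=1}^{G-1}\lambda_a\Big(1-\frac{|\kappa-a|}{r_a}\Big)_+.$$

Hence $S_j^0$ and the long links together give $S_j^1$ in (4). The only short link that crosses the boundary is link $j$. By (5), and because $h_0=1$ and $g_{\theta,0}=0$,

$$S_j=\sum_{l\le j}\Big(h_{j-l}\,\xi_l+\sum_\theta g_{\theta,j-l}\,e_{l,\theta}\Big).\tag{B1}$$

*Step 3: the spectrum.* Set $\xi_l=e_{l,\theta}=0$ for $l\ge J$, and use (B1) to define $S_j$ for $j\ge J$. For $j\ge1$ and $0\le\theta<L$, put

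$$y_{(j-1)L+\theta}=e_{j,\theta}+(S_j-S_{j-1})/L.$$

This sequence is absolutely summable by Lemma 3. It satisfies $y_{t-1}=x_{\pi(t)}$ for every position $t$ before the last page.

Write $z=\zeta^L$, $\Xi(z)=\sum_j\xi_jz^{j-1}$ and $E_\theta(z)=\sum_je_{j,\theta}z^{j-1}$. Then $\sum_\theta E_\theta=0$, and (B1) gives

$$Y(\zeta):=\sum_{t\ge0}y_t\zeta^t=A(\zeta)(1-z)h(z)\Xi(z)+\sum_\theta\big\{\zeta^\theta-A(\zeta)+A(\zeta)(1-z)g_\theta(z)\big\}E_\theta(z).$$

We have $\|\xi_j\|\le4M\sqrt\Lambda$ and $\|e_{j,\theta}\|\le2\sqrt\Lambda$. On the unit circle, therefore, $\|\Xi\|+\sum_\theta\|E_\theta\|\le3N^{3/2}$. By Lemma 3, $\|Y\|\le CN^{3/2}$ there, and consequently $\|y_t\|\le CN^{3/2}$ for all $t$.

Now let $\zeta=\exp(\mathrm i\varphi)$ with $|\varphi|\le\varphi_0:=\delta_k/(2L)$. Then $|1-z|\le\delta_k/2$, and $\zeta$ is the principal $L$th root of $z$. The expression in braces equals

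$$A(\zeta)(1-z)\{g_\theta(z)-R_\theta(1-z)\}.$$

Lemma 3 now yields

$$\|Y(\exp\mathrm i\varphi)\|\le CN^{3/2}2^{-k}\qquad(|\varphi|\le\varphi_0).\tag{B2}$$

*Step 4: the windows.* Condition (6) ensures that $k\le N$ and $b=\lfloor n/k\rfloor\ge64\pi qkL=2\pi/\varphi_0$. Let $W(\zeta)=\sum_tw_t\zeta^t$. Then $|W|\le1$ on the unit circle, and for $\varphi_0\le|\varphi|\le\pi$,

$$|W(\exp\mathrm i\varphi)|=\Big|\frac{\sin(b\varphi/2)}{b\sin(\varphi/2)}\Big|^k\le\Big(\frac\pi{b\varphi_0}\Big)^k\le2^{-k}.$$

Together with (B2), this gives

$$\Big\|\sum_tw_ty_{m-1+t}\Big\|\le\frac1{2\pi}\int_{-\pi}^\pi\|Y(\exp\mathrm i\varphi)\|\,|W(\exp\mathrm i\varphi)|\,d\varphi\le CN^{3/2}2^{-k}.$$

It remains to account for the last page, on which $y$ differs from the file. That page can meet a window only at offsets $t\ge n-2L$. For a sum of $k$ uniform variables on $\{0,\dots,b-1\}$ to be this large, each must take one of its $2L$ largest values. These offsets thus have total weight at most $(2L/b)^k\le2^{-k}$. Hence

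$$\Delta_m\le CN^{3/2}2^{-k}\le CN^{3/2}\varepsilon^3\le\varepsilon,$$

because $\varepsilon\le1/N$ and $N$ is large. ∎

### B.2 Proof of Theorem 2

Put $a=8\sqrt{n\log N/D}$ and $\varepsilon=\exp(-a)$. The assumptions give $a\le2n$. We bound the probability of success for a fixed order and fixed weights, and then take a union bound. The determinant argument is the classical one from Szegő–Kolmogorov prediction theory.

*Step 1: a spectral factor.* Fix a probability vector $w$ with generating polynomial $W$. By the Fejér–Riesz theorem,

$$1+|W|^2/\varepsilon^2=|Q|^2\quad\text{on the unit circle},$$

where $Q(z)=\sum_lQ_lz^l$ is a real polynomial of degree less than $n$, has no zeros in the closed disc, and has $Q_0>0$.

The function $\log|Q|$ is harmonic and non-negative in the disc. For $0\le\rho<1$, put $\sigma=(1-\rho)/(1+\rho)$. Harnack's inequality gives $\log|Q(\rho)|\le\sigma^{-1}\log Q_0$. Each zero $z_0$ lies outside the disc, so

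$$\frac{|1-z_0|}{|\rho-z_0|}\le\frac2{1+\rho}=1+\sigma.$$

Since $W(1)=1$, we obtain

$$a\le\log|Q(1)|\le\sigma^{-1}\log Q_0+n\sigma.$$

Taking $\sigma=a/(2n)$ gives

$$\log Q_0\ge\frac{a^2}{4n}=\frac{16\log N}D.\tag{B3}$$

*Step 2: a small-ball bound.* Fix also an order and a set $\mathcal S$ of $s=\lceil(N-n+1)/2\rceil\ge N/4$ starting points. Let $T$ be the $s\times N$ matrix whose rows are the corresponding shifts of $w$. The $D$ coordinates of the window errors form independent centred Gaussian vectors in $\mathbb R^s$, each with covariance

$$\Gamma=TT^\top-N^{-1}\mathbf 1\mathbf 1^\top.$$

The matrix $I+\varepsilon^{-2}TT^\top$ is the covariance of $(\sum_lQ_l\gamma_{m-l})_{m\in\mathcal S}$, where the $\gamma_t$ are independent standard normal variables. Each entry has conditional variance at least $Q_0^2$ given the earlier entries. The determinant of this matrix is thus at least $Q_0^{2s}$. Since $I+\varepsilon^{-2}\Gamma\succeq I$, the rank-one determinant formula gives

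$$\det(I+\varepsilon^{-2}\Gamma)\ge Q_0^{2s}/(1+\varepsilon^{-2}).$$

Let $F$ be the sum of the squared norms of the $s$ errors. The probability that all these norms are at most $\varepsilon$ is bounded by

$$\exp(s/2)\,E\exp\{-F/(2\varepsilon^2)\}=\exp(s/2)\det(I+\varepsilon^{-2}\Gamma)^{-D/2}.$$

By (B3), this is at most

$$\exp\{N/2+D(a+1)-4N\log N\}.\tag{B4}$$

Here $D(a+1)\le9n\sqrt{\log N}=o(N\log N)$.

*Step 3: the union bound.* By Markov's inequality, with probability at least $1-1/N$,

$$\max_i\|X_i-\bar X\|^2\le\sum_i\|X_i\|^2\le N^3.$$

Let $B=\lceil2nN^{3/2}/\varepsilon\rceil$. Every probability vector is within $n/B$ in $\ell_1$ of a probability vector whose entries are multiples of $1/B$. On the event above, this rounding changes each window error by at most $\varepsilon/2$.

There are at most $(B+1)^n$ rounded vectors. As $n\le N^{2/3}$, the logarithm of this number is at most

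$$8n^{3/2}\sqrt{\log N}+Cn\log N=o(N\log N).$$

There are at most $\exp(N\log N)$ orders and $2^N$ sets $\mathcal S$. The sum of (B4) over all choices is therefore below $1/N$ for large $N$. Thus, with probability at least $1-2/N$, no order and weight vector have $s$ windows with error at most $\varepsilon/2$. ∎

### B.3 Proof of Theorem 3

*Step 1: leverage.* Expansion in Legendre polynomials shows that a polynomial $P$ of degree at most $\nu$ in each coordinate satisfies

$$\sup_{[-1,1]^d}P^2\le(\nu+1)^{2d}\,2^{-d}\int_{[-1,1]^d}P^2.$$

By (C1), every $f\in V$ then has $\sup f^2\le\Lambda_0Ef(Z)^2$, where $\Lambda_0=(\nu+1)^{2d}/(2^dc_0)$.

Let $\phi$ be a basis vector of $V$ with $E\phi(Z)\phi(Z)^\top=I$. The preceding bound gives $\|\phi\|^2\le\Lambda_0$. By (A1),

$$N^{-1}\sum_i\phi(Z_i)\phi(Z_i)^\top\succeq I/2$$

with probability tending to one. Applying both bounds to $f-\bar f\in V$ gives $\Lambda\le2\Lambda_0$. On this event, the hypothesis of Theorem 1 holds for large $N$. Off the event, any order may be used.

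Take $\varepsilon=N^{-\log\log N}$. The lower limit in (6) is

$$O\{(\log N)^{2d+6}(\log\log N)^{2d+2}\},$$

which is eventually below $n$. Hence $\max_m\Delta_m\le\varepsilon$ with probability tending to one. This event does not involve the model.

*Step 2: approximation.* The neighbourhood in (C2) contains a product of Bernstein ellipses with some parameter $\rho>1$. By Cauchy's estimate, the tensor Chebyshev coefficient of $\ell((u,\cdot);\beta)$ with index $(i_1,\dots,i_d)$ is $O(\rho^{-i_1-\dots-i_d})$, uniformly in $u$ and $\beta$.

Truncating the expansion gives uniformly bounded functions $f_\beta\in V$ with

$$\sup_\beta\|\ell(\cdot;\beta)-f_\beta\|_\infty=O(\rho^{-\nu}).$$

The weights are non-negative and sum to one, so on the event of Step 1,

$$|\ell_m(\beta)-\bar\ell(\beta)|\le2\|\ell(\cdot;\beta)-f_\beta\|_\infty+\varepsilon\,\mathrm{sd}(f_\beta)=O(\rho^{-\nu}+\varepsilon),$$

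uniformly in $m$ and $\beta$. Both terms decrease faster than every power of $N$. This proves (1).

*Step 3: the maximisers.* Since $\ell_m(\hat\beta_m)\ge\ell_m(\hat\beta)$, condition (C3) gives

$$c_1\|\hat\beta_m-\hat\beta\|^2\le\bar\ell(\hat\beta)-\bar\ell(\hat\beta_m)\le2\sup_\beta|\ell_m(\beta)-\bar\ell(\beta)|$$

for all $m$, with probability tending to one. Part (2) now follows from part (1). ∎
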